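\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corr}[theorem]{Corollary}
\newtheorem{rmk}[theorem]{Remark}
\DeclareMathOperator{\tr}{tr}
\newcommand{\bH}{\mathbf H}
\newcommand{\Kc}{\mathcal K}
\newcommand{\Pc}{\mathcal P}
\newcommand{\Dc}{\mathcal D}
\newcommand{\gm}{\mathbin{\#}}
\newcommand{\np}[1]{\|#1\|_p^p}

\begin{document}
\title[The Lin--van den Driessche theorem on graphs]{The Lin--van den Driessche theorem on graphs\\[0.5ex]
{\normalfont (with the critical exponents of cycles and of graphs of large girth)}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask for which zero patterns $G$ the map $[H_{ij}]\mapsto[\np{H_{ij}}]$ preserves positive semidefiniteness of block matrices. For the triangle and $1\le p\le2$, this is the recently proved conjecture of Lin and van den Driessche. We show that their statement holds on $G$ exactly when $G$ has no even cycle. On the even cycle of length $n$, positivity is preserved exactly for $p\ge\log2/\log(2\cos\frac\pi n)$. On $d$-regular bipartite graphs of growing girth, the threshold converges to $\log d/\log(2\sqrt{d-1})$. Our main tools are an entropy estimate for Schur complements and a Schatten inequality for geometric means.
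\end{abstract}
\maketitle

\section{Introduction}

Fix $p\ge1$. For a complex positive semidefinite block matrix $\bH=[H_{ij}]_{i,j=1}^m$, define the \emph{Schatten compression}
\[
  \Kc_p(\bH):=\bigl[\np{H_{ij}}\bigr]_{i,j=1}^m .
\]
If $H_{ij}=U_i^*U_j$ and $A_i=U_iU_i^*$, its entries are the affinities $\np{A_i^{1/2}A_j^{1/2}}$ that define the $p$-Bures--Wasserstein distance
\[
  D_p(A,B)=\bigl(\tr A^p+\tr B^p-2\np{A^{1/2}B^{1/2}}\bigr)^{1/2}.
\]
Thus $\Kc_p(\bH)\succeq0$ means that $(\{0,A_1,\dots,A_m\},D_p)$ embeds isometrically in Euclidean space.

\citet{lin} conjectured that $\Kc_p(\bH)\succeq0$ for $m=3$ and $1\le p\le2$. This was proved by \citet[Theorem~1.3]{sra} and by \citet[Theorem~1.2]{vuong}; we call it the \emph{LvD theorem}. With four blocks it fails for every $1\le p<2$. However, the counterexample in \citet[Remark~2.4]{vuong} has the zero pattern of a $4$-cycle, while a full $3\times3$ matrix has the pattern of a $3$-cycle. Is the obstruction the number of blocks, or the way they overlap?

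Let $G$ be a finite simple graph. We say that $\bH$ has \emph{pattern} $G$ if $H_{ij}=0$ for all distinct nonadjacent $i,j$, that is, if the corresponding $A_i,A_j$ have orthogonal ranges. Allowing arbitrary block sizes, put
\[
  \Pc(G):=\{p\ge1:\ \Kc_p(\bH)\succeq0\text{ for every }\bH\succeq0\text{ with pattern }G\}.
\]
Cycles are not required to be induced. Our first result says that the obstruction is one of parity.

\begin{theorem}[LvD theorem on graphs]\label{thm:main}
For every graph $G$,
\[
  [1,2]\subseteq\Pc(G)\iff1\in\Pc(G)\iff G\text{ has no even cycle}.
\]
For each $p>2$, we have $p\in\Pc(G)$ if and only if $G$ has no triangle.
\end{theorem}

An even cycle removes an initial range of exponents, which we determine exactly.

\begin{theorem}[Even cycles]\label{thm:cycle}
For even $n\ge4$,
\[
  \Pc(C_n)=[\gamma_n,\infty),\qquad\gamma_n:=\frac{\log2}{\log\bigl(2\cos\frac\pi n\bigr)} .
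\]
\end{theorem}

For example, $\gamma_4=2$ and $\gamma_6=\log4/\log3$. The two theorems determine $\Pc(G)$ for every cactus and for every graph with a $4$-cycle (Corollary~\ref{cor:cactus}).

Since $\gamma_n\to1$, one might expect long cycles to be harmless. This is false in graphs that branch, where the limiting threshold is set by the Ramanujan bound.

\begin{theorem}[Large girth]\label{thm:girth}
Let $d\ge3$, and put $p_d:=\log d/\log(2\sqrt{d-1})\in(1,2)$.
\begin{enumerate}
\item[(i)] If $G$ has maximum degree at most $d$ and girth at least $g$, where $g\ge4$ is even, then $p\in\Pc(G)$ whenever
\[
  \frac1p\le\frac2g+\Bigl(1-\frac4g\Bigr)\frac1{p_d}.
\]
\item[(ii)] If $G$ is $d$-regular and bipartite, then $\Pc(G)\subseteq[p_d,\infty)$.
\end{enumerate}
Hence $\min\Pc(G)\to p_d$ along every sequence of $d$-regular bipartite graphs whose girth tends to infinity.
\end{theorem}

\noindent\emph{\textbf{Earlier work.}}
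The LvD theorem at $p=1$ is due to \citet{drury}, and $2\in\Pc(G)$ for all $G$ by \citet{marcus}. For scalar blocks, our question belongs to the theory of critical exponents of graphs of \citet{gkr}, which extends the theorem of \citet{fitz}. For the entrywise map $a\mapsto|a|^p$ on real matrices, they settled chordal graphs and $C_4$. On longer even cycles they showed that $p\ge2$ preserves positivity and that $p=1$ does not \citep[Proposition~4.3]{gkr}. Our counterexamples on cycles are real and scalar, so Theorem~\ref{thm:cycle} closes this gap.

\citet{bouthat} recently found nonintegral critical exponents for matrices with \emph{nonnegative} entries. In that setting they also showed that $p\ge2$ works on triangle-free graphs, and that $2$ cannot be lowered. Cycles and bipartite graphs, however, have exponent $1$ there. To our knowledge, Theorems~\ref{thm:cycle} and~\ref{thm:girth} are new even for scalar blocks.

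\subsection{Notation and standard facts}

We write $q$ for the conjugate exponent of $p$, and $\sum_{(i,j)}$ for a sum over oriented edges. Passing to a subgraph can only enlarge $\Pc(G)$. By H\"older's inequality,
\begin{equation}\label{eq:holder}
  \begin{bmatrix}A&B\\B^*&C\end{bmatrix}\succeq0
  \quad\Longrightarrow\quad2\np B\le\np A+\np C .
\end{equation}
Replacing $H_{ij}$ by $|c_ic_j|^{1/p}H_{ij}$ shows that, to prove $p\in\Pc(G)$, it suffices to test $c^{\mathsf T}\Kc_p(\bH)c\ge0$ on sign vectors $c$. In particular, $p\in\Pc(G)$ if
\begin{equation}\label{eq:dd}
  \sum_{(i,j)}\np{H_{ij}}\le\sum_i\np{H_{ii}}
\end{equation}
for all $\bH\succeq0$ with pattern $G$. After padding with zeros and perturbing, we may assume that $\bH$ is \emph{generic}: $\bH\succ0$, all blocks are square of one size, and $H_{ij}$ is invertible on every edge.

For $A,B\succ0$ and $0\le\theta\le1$, let $A\gm_\theta B:=A^{1/2}(A^{-1/2}BA^{-1/2})^\theta A^{1/2}$. This mean is monotone, commutes with congruences and with inversion, and is at most $(1-\theta)A+\theta B$. The mean $\gm:=\gm_{1/2}$ is symmetric \citep{bhatia}.

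\section{Graphs without even cycles}\label{sec:odd}

We split a graph at its cut vertices, and then shorten each cycle until the LvD theorem applies. The first step follows the scalar argument of \citet[Theorem~3.2]{gkr}.

\begin{lemma}[Gluing]\label{lem:glue}
If $G=G'\cup G''$, where $G'$ and $G''$ share at most one vertex, then $\Pc(G)=\Pc(G')\cap\Pc(G'')$.
\end{lemma}

\begin{proof}
The disjoint case is clear, so let $v$ be the common vertex and let $\bH\succ0$. Let $\bH''$ be the Schur complement obtained by eliminating the vertices of $G'-v$, padded with zeros, and put $\bH':=\bH-\bH''$. These matrices are positive semidefinite, have patterns $G''$ and $G'$, and overlap only in the block $(v,v)$. Since $\tr(A+B)^p\ge\tr A^p+\tr B^p$ for $A,B\succeq0$ \citep{mccarthy}, we get $\Kc_p(\bH)\succeq\Kc_p(\bH')+\Kc_p(\bH'')$. The other inclusion holds because $G'$ and $G''$ are subgraphs.
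\end{proof}

The next lemma shows that the cost of contracting an edge is at most the squared $p$-Bures--Wasserstein distance between its ends.

\begin{lemma}[One-sided Procrustes inequality]\label{lem:procrustes}
Let $1\le p\le2$, and let $U,V$ have the same number of rows. There is a contraction $T$ with
\[
  \|U-VT\|_{2p}^{2p}\le\np{U^*U}+\np{V^*V}-2\np{V^*U}=D_p(UU^*,VV^*)^2 .
\]
\end{lemma}

\begin{proof}
By compactness and continuity we may assume $p>1$, so $2\le q<\infty$. Let $T$ minimize the left side over contractions, and put $W:=|U-VT|^2$ and $M:=W^{p-1}$. The differential of the objective at $T$ is $p$ times that of the convex function $T'\mapsto\tr M|U-VT'|^2$. Hence $T$ also minimizes this function over contractions.

With powers taken on the support, set
\[
  B:=V^*U,\qquad N:=B|B|^{p-2},\qquad P:=(M^q+|N|^q)^{1/q},\qquad T':=NP^{-1}.
\]
Then $\tr N^*B=\|N\|_q^q=\np B$. Since $q\ge2$, the L\"owner--Heinz inequality gives $M\preceq P$, $|N|\preceq P$ and $|N|^2\preceq P^2$. Thus $T'$ is a contraction, $T'P=N$, and $T'PT'^*=NP^{-1}N^*\preceq|N^*|$. Using Young's inequality in the last step,
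\begin{align*}
  \tr W^p=\tr MW&\le\tr P|U-VT'|^2\\
  &\le\tr PU^*U+\tr|N^*|V^*V-2\np B\\
  &\le\tfrac1p\bigl(\np{U^*U}+\np{V^*V}\bigr)+\tfrac1q\bigl(\tr W^p+2\np B\bigr)-2\np B .
\end{align*}
Subtract $\frac1q\tr W^p$ and multiply by $p$.
\end{proof}

\begin{prop}[Cycle inequality]\label{prop:cycle}
Let $1\le p\le2$ and $n\ge3$. If $\bH\succeq0$ has pattern $C_n$, then
\begin{equation}\label{eq:cycle}
  2\sum_{i=1}^{n-1}\np{H_{i,i+1}}\le\sum_{i=1}^n\np{H_{ii}}+2\np{H_{1n}} .
\end{equation}
Consequently, $[1,2]\subseteq\Pc(C_n)$ for odd $n$.
\end{prop}

\begin{proof}
For $n=3$, this is the LvD theorem tested on $(1,-1,1)$. For $n\ge4$, write $H_{ij}=U_i^*U_j$ and choose $T$ by Lemma~\ref{lem:procrustes} for the pair $(U_{n-1},U_n)$. Put $U':=U_{n-1}-U_nT$. Then $U_i^*U'=H_{i,n-1}$ for $2\le i\le n-2$, and $U_1^*U'=-H_{1n}T$. So the block Gram matrix of $U_1,\dots,U_{n-2},U'$ has pattern $C_{n-1}$. By induction,
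\[
  2\sum_{i=1}^{n-2}\np{H_{i,i+1}}\le\sum_{i=1}^{n-2}\np{H_{ii}}+\|U'\|_{2p}^{2p}+2\np{H_{1n}},
\]
and the lemma yields \eqref{eq:cycle}.

If $n$ is odd, every sign vector $c$ has equal signs on some edge. Label that edge $\{n,1\}$. Then \eqref{eq:cycle} gives $c^{\mathsf T}\Kc_p(\bH)c\ge0$.
\end{proof}

All our new counterexamples come from signed adjacency matrices.

\begin{lemma}[Signings]\label{lem:sign}
Let $G$ be $d$-regular and bipartite. If a signing $A_s$ of its adjacency matrix $A$ satisfies $A_s\preceq\lambda I$, then $\lambda^p\ge d$ for every $p\in\Pc(G)$. In particular, $\Pc(C_n)\subseteq[\gamma_n,\infty)$ for even $n$.
\end{lemma}

\begin{proof}
The matrix $\Kc_p(\lambda I-A_s)=\lambda^pI+A$ has the eigenvalue $\lambda^p-d$. The cycle with one negative edge has eigenvalues $2\cos\frac{(2k+1)\pi}n$, so there we may take $\lambda=2\cos\frac\pi n$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
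An even cycle excludes $p=1$, by Lemma~\ref{lem:sign}. Conversely, suppose that $G$ has no even cycle. A $2$-connected graph other than a cycle contains three internally disjoint paths with common ends, and two of them have the same parity. Hence $G$ is obtained by gluing edges and odd cycles at single vertices. Now \eqref{eq:holder}, Proposition~\ref{prop:cycle} and Lemma~\ref{lem:glue} give $[1,2]\subseteq\Pc(G)$.

For $p>2$, positivity fails on the triangle \citep[Remark~4.4]{sra}. It holds on triangle-free graphs by the case $g=4$ of Theorem~\ref{thm:girth}(i), which is proved independently in Section~\ref{sec:girth}.
\end{proof}

\section{Schur complements along trees}

The two remaining theorems use positivity of $\bH$ only on balls that contain no cycle. We record this information through the usual cavity recursion for Schur complements. For a generic $\bH$ and an oriented edge $(i,j)$, put $X_{ij}^0:=0$ and
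\begin{equation}\label{eq:rec}
  Z_{ij}^k:=H_{ii}-\sum_{l\sim i,\ l\ne j}X_{il}^k,\qquad
  X_{ij}^{k+1}:=H_{ij}(Z_{ji}^k)^{-1}H_{ji}.
\end{equation}

\begin{lemma}[Cavity recursion]\label{lem:rec}
If $G$ has girth at least $2R+2$, where $R\ge1$, then \eqref{eq:rec} is well defined up to level $R$, and
\[
  0\prec X_{ij}^1\preceq\dots\preceq X_{ij}^R,\qquad\sum_{j\sim i}X_{ij}^R\prec H_{ii}.
\]
\end{lemma}

\begin{proof}
Every ball of radius $R$ induces a tree. For $k\le R$, let $V_{ij}^k$ be the set of vertices reached from $i$ by nonbacktracking walks of length at most $k$ whose first step is not to $j$. Removing $i$ from $V_{ij}^k$ leaves the disjoint, mutually nonadjacent sets $V_{li}^{k-1}$, with $l\sim i$ and $l\ne j$. By induction, $Z_{ij}^k$ is therefore the Schur complement onto $i$ of the principal submatrix indexed by $V_{ij}^k$, so $Z_{ij}^k\succ0$. The same elimination on the whole ball about $i$ gives the second assertion. Monotonicity follows from \eqref{eq:rec} by induction.
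\end{proof}

\section{Even cycles}

We compare \eqref{eq:rec} with a scalar recursion by averaging logarithms. For $A,B\succ0$, let $\Dc(A\|B):=\tr A(\log A-\log B)$. For $\sigma,\tau\succ0$, define
\[
  E(\sigma,\tau):=-\Dc(\sigma\|\sigma+\tau)-\Dc(\tau\|\sigma+\tau)>0 .
\]
We use Klein's inequality $\Dc(A\|B)\ge\tr(A-B)$ and the joint convexity of $\Dc$ \citep{carlen}. The latter gives $\Dc(\sigma+\tau\|X+Z)\le\Dc(\sigma\|X)+\Dc(\tau\|Z)$, that is,
\begin{equation}\label{eq:dpi}
  \tr\sigma(\log H-\log X)+\tr\tau(\log H-\log Z)\ge E(\sigma,\tau),\qquad H=X+Z.
\end{equation}
We also use the logarithmic trace inequality of \citet{hiai}: for $A,B\succ0$ and $s>0$,
\begin{equation}\label{eq:hp}
  \tr A\log(A^{s/2}BA^{s/2})\ge s\tr A\log A+\tr A\log B .
\end{equation}

\subsection{An entropy inequality}

Let $h$ be the binary entropy in bits, and write $\bar\lambda=1-\lambda$. The following is an easy case of an information-combining bound conjectured by \citet{reeb}. We include a proof and claim no novelty for it.

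\begin{lemma}[Reweighting]\label{lem:gerber}
For $\sigma,\tau\succ0$ and $0<\lambda<1$,
\[
  E(\lambda\sigma,\bar\lambda\tau)+E(\bar\lambda\sigma,\lambda\tau)\ge h(\lambda)E(\sigma,\tau).
\]
\end{lemma}

\begin{proof}
For scalars we may take $\sigma=t$ and $\tau=\bar t$, by homogeneity. The claim becomes
\[
  h(\lambda t+\bar\lambda\bar t)\le h(\lambda)\bigl(1-h(t)\bigr)+h(t).
\]
The left side is a convex function of $h(t)\in[0,1]$ \citep{wyner}, and the right side is its chord.

For matrices, we use the formula of \citet{frenkel}, in the form given by \citet{tomamichel}:
\[
  \Dc(A\|B)=\tr(A-B)+\int_1^\infty\Bigl(\frac{\tr(A-sB)_+}{s}+\frac{\tr(B-sA)_+}{s^2}\Bigr)ds .
\]
Put $M(\sigma,\tau):=\tr\sigma-\tr(\sigma-\tau)_+=M(\tau,\sigma)$. Taking $B=\sigma+\tau$ and $A=\tau$ or $A=\sigma$ gives
\[
  E(\sigma,\tau)=\int_0^\infty\bigl(M(\sigma,u\tau)+M(u\sigma,\tau)\bigr)\frac{du}{(1+u)^2}.
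\]
The function $u\mapsto M(\sigma,u\tau)$ is concave, equals $u\tr\tau$ near zero, and is eventually constant. So it equals $\int\min(s,u)\,d\omega(s)$ for a finite positive measure $\omega$ with compact support in $(0,\infty)$. By homogeneity, $M(x\sigma,y\tau)=\int\min(xs,y)\,d\omega(s)$ for all $x,y>0$. Hence $E(x\sigma,y\tau)=\int E(xs,y)\,d\omega(s)$, and it remains to integrate the scalar inequality.
\end{proof}

\subsection{Comparison with the scalar recursion}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:cycle}}]
By Lemma~\ref{lem:sign}, we need only prove \eqref{eq:dd} for $p\ge\gamma_n$. Suppose that it fails for a generic $\bH$. Write $n=2R+2$, and put
\[
  \rho_{ij}:=(H_{ij}H_{ji})^{p/2},\qquad\rho_i:=\sum_{j\sim i}\rho_{ij},\qquad
  \eta:=\sum_iE(\rho_{i,i-1},\rho_{i,i+1})>0 .
\]
The failure of \eqref{eq:dd} means that $\sum_i\tr\rho_i>\sum_i\tr H_{ii}^p$. By Klein's inequality,
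\begin{equation}\label{eq:klein}
  \sum_i\Dc(\rho_i\|H_{ii}^p)>0 .
\end{equation}
For $1\le k\le R$, define
\[
  a_k:=\sum_{(i,j)}\tr\rho_{ij}(\log H_{ii}-\log X_{ij}^k),\qquad
  b_k:=\sum_{(i,j)}\tr\rho_{ij}(\log H_{ii}-\log Z_{ij}^k),
\]
and set $x_k:=2^{-a_k/\eta}$ and $z_k:=2^{-b_k/\eta}$. The same formula gives $b_0=0$ and $z_0=1$.

\emph{(i) Vertices.}
If $j,l$ are the neighbors of $i$, then $X_{ij}^k+Z_{il}^k=H_{ii}$. Apply \eqref{eq:dpi} with $(\sigma,\tau)=(\lambda\rho_{ij},\bar\lambda\rho_{il})$, and again with $j,l$ exchanged. Summing over $i$ and using Lemma~\ref{lem:gerber}, we obtain $\lambda a_k+\bar\lambda b_k\ge h(\lambda)\eta$. For $\lambda=x_k/(x_k+z_k)$, the left side is $\eta\,(h(\lambda)-\log_2(x_k+z_k))$. Therefore
\begin{equation}\label{eq:vertex}
  x_k+z_k\le1,\qquad1\le k\le R.
\end{equation}
By Lemma~\ref{lem:rec}, $X_{ij}^R\prec Z_{ij}^R$. Since the logarithm is operator monotone, $x_R\le z_R$, and hence $x_R\le\frac12$.

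\emph{(ii) Edges.}
Write $H_{ij}=\rho_{ij}^{1/p}W$ with $W$ unitary, so that $\rho_{ji}=W^*\rho_{ij}W$. Apply \eqref{eq:hp} with $A=\rho_{ij}$, $B=W(Z_{ji}^k)^{-1}W^*$ and $s=2/p$. This gives
\[
  \tr\rho_{ij}\log X_{ij}^{k+1}+\tr\rho_{ji}\log Z_{ji}^k\ge\tfrac2p\tr\rho_{ij}\log\rho_{ij}.
\]
Sum over oriented edges. Since $\eta=\sum_i\tr\rho_i\log\rho_i-\sum_{(i,j)}\tr\rho_{ij}\log\rho_{ij}$, inequality \eqref{eq:klein} yields
\[
  a_{k+1}+b_k\le\frac2p\Bigl(\eta-\sum_i\Dc(\rho_i\|H_{ii}^p)\Bigr)<\frac{2\eta}p .
\]
With $\vartheta:=\pi/n$, the assumption $p\ge\gamma_n$ now gives
\begin{equation}\label{eq:edge}
  x_{k+1}z_k>2^{-2/p}\ge(2\cos\vartheta)^{-2},\qquad0\le k<R .
\end{equation}

\emph{(iii) Comparison.}
The numbers
\[
  \xi_k:=\frac{\sin k\vartheta}{2\cos\vartheta\,\sin(k+1)\vartheta}
\]
satisfy $\xi_0=0$ and $\xi_{k+1}(1-\xi_k)=(2\cos\vartheta)^{-2}$. By \eqref{eq:vertex}, \eqref{eq:edge} and induction, $x_k>\xi_k$ for $1\le k\le R$. But $(R+1)\vartheta=\pi/2$, so $\xi_R=\frac12$. This contradicts (i).
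\end{proof}

\begin{corr}[Cacti and graphs with a $4$-cycle]\label{cor:cactus}
Let $n$ be the length of a shortest even cycle of $G$, with $\gamma_n:=1$ if there is none. Suppose that $n=4$, or that no two cycles of $G$ share an edge. Then $\Pc(G)=[\gamma_n,2]$ if $G$ has a triangle, and $\Pc(G)=[\gamma_n,\infty)$ otherwise.
\end{corr}

\begin{proof}
Theorem~\ref{thm:main} handles $p>2$. If $n=4$, then $2\in\Pc(G)\subseteq\Pc(C_4)=[2,\infty)$. In the other case, $G$ is glued from edges and cycles. Apply Lemma~\ref{lem:glue}, Proposition~\ref{prop:cycle} and Theorem~\ref{thm:cycle}, noting that $\gamma_n$ decreases with $n$.
\end{proof}

\section{Graphs of large girth}\label{sec:girth}

We first prove the local inequality that corresponds to infinite girth. Interpolating it with a Hilbert--Schmidt estimate then absorbs the error caused by finite girth.

\subsection{A Schatten inequality for geometric means}

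\begin{theorem}[Tree inequality]\label{thm:tree}
Let $d\ge3$, $p=p_d$, and $S,X_1,\dots,X_k\succ0$ with $k\le d$. Then
\begin{equation}\label{eq:tree}
  \sum_{j=1}^k\np{X_j\gm(X_j+S)}\le\Bigl\|S+\sum_{j=1}^kX_j\Bigr\|_p^p .
\end{equation}
\end{theorem}

Equality holds for $k=d$, $X_j=I$ and $S=(d-2)I$. The expressions in \eqref{eq:tree} are those that arise in the norm formulas for free operators of \citet{akemann} and \citet{lehner}. The proof uses the following scalar lemma, proved in Appendix~\ref{app}. Put $\mu(\nu):=\frac12(1-\sqrt{1-\nu^2})$ for $0\le\nu\le1$.

\begin{lemma}[Affine majorants]\label{lem:affine}
Let $d\ge3$, let $q$ be conjugate to $p_d$, and let
\[
  \Omega:=\Bigl\{(t,\nu)\in[0,1]^d\times[0,1]^d:\ \sum_jt_j=1,\ \ \nu_j^q\le t_j\text{ for all }j\Bigr\}.
\]
There are affine functions $\alpha_1,\dots,\alpha_d$ such that $\sum_j\alpha_j=1$ and $\alpha_j(t,\nu)\ge\mu(\nu_j)$ on $\Omega$.
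\end{lemma}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:tree}}]
Appending matrices $\varepsilon I$ and letting $\varepsilon\to0$, we may assume $k=d$. Put
\[
  Y_j:=X_j\gm(X_j+S),\qquad N_j:=Y_j^{p-1},\qquad\rho:=\sum_jY_j^p,\qquad P:=\rho^{1/q}.
\]
Let $T_j$ be $q$ times the derivative of $A\mapsto A^{1/q}$ at $\rho$ in the direction $Y_j^p$. Then $\sum_jT_j=P$, and $T_j\succeq0$ by operator monotonicity. Operator concavity gives, for every $c>0$,
\[
  cN_j=(c^qY_j^p)^{1/q}\preceq\tfrac1pP+\tfrac{c^q}qT_j .
\]
Let $v$ be a vector with $v^*Pv=1$, and put $t_j:=v^*T_jv$ and $\nu_j:=v^*N_jv$. Choosing $c=1/\nu_j$ shows that $\nu_j^q\le t_j$, so $(t,\nu)\in\Omega$. Let $Q_j$ be the Hermitian matrix obtained from $\alpha_j$ by substituting $P,T_l,N_l$ for $1,t_l,\nu_l$. By Lemma~\ref{lem:affine},
\begin{equation}\label{eq:Q}
  \sum_jQ_j=P,\qquad v^*Q_jv\ge\mu(v^*N_jv)\quad\text{whenever }v^*Pv=1 .
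\end{equation}

Fix $j$, and diagonalize $X_j$ and $S$ by a common congruence:
\[
  X_j=\sum_ax_av_av_a^*,\qquad S=\sum_as_av_av_a^*,\qquad v_a^*Pv_a=1 .
\]
Then $Y_j=\sum_a\sqrt{x_a(x_a+s_a)}\,v_av_a^*$. Since $\nu=2\sqrt{\mu(\nu)(1-\mu(\nu))}$, the arithmetic--geometric mean inequality gives
\[
  \nu\sqrt{x(x+s)}\le(1-\mu(\nu))x+\mu(\nu)(x+s)=x+\mu(\nu)s .
\]
Apply this with $\nu=v_a^*N_jv_a$ and sum over $a$. By \eqref{eq:Q},
\[
  \tr Y_j^p=\tr N_jY_j\le\tr PX_j+\tr Q_jS .
\]
Summing over $j$ and using H\"older's inequality, we obtain
\[
  \tr\rho\le\tr P\Bigl(S+\sum_jX_j\Bigr)\le(\tr\rho)^{1/q}\Bigl\|S+\sum_jX_j\Bigr\|_p,
\]
which is \eqref{eq:tree}.
\end{proof}

\subsection{Interpolation}

Let $1\le r\le\infty$. A finite family $(Y_j)$ of positive definite matrices is \emph{$r$-dominated} by $M\succ0$ if
\[
  \bigl\|(L^*Y_jL)_j\bigr\|_{\ell_r(S_r)}\le\|L^*ML\|_r\qquad\text{for every square matrix }L,
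\]
where $S_r$ is the Schatten class. This property survives congruences and any increase of $M$. The next proof uses Stein interpolation \citep{stein}, in the same way as the proof of the partition inequality of \citet[Theorem~1.2]{sra}.

\begin{lemma}[Interpolation of domination]\label{lem:interp}
For $s=0,1$, let $(Y_j^s)$ be $r_s$-dominated by $M^s$. Let $0\le\theta\le1$ and $1/r=(1-\theta)/r_0+\theta/r_1$. Then $(Y_j^0\gm_\theta Y_j^1)$ is $r$-dominated by $M^0\gm_\theta M^1$. Moreover, $r$-domination implies $r'$-domination for all $r'\ge r$.
\end{lemma}

\begin{proof}
For a pair $A=(A^0,A^1)$ of positive definite matrices, put
\[
  F_A(z):=\bigl((A^0)^{-1/2}A^1(A^0)^{-1/2}\bigr)^{z/2}(A^0)^{1/2},
  \qquad\text{so that}\qquad F_A(z)^*F_A(z)=A^0\gm_{\operatorname{Re}z}A^1 .
\]
The maps $W\mapsto(F_{Y_j}(z)F_M(z)^{-1}W)_j$ form a bounded analytic family on the strip $0\le\operatorname{Re}z\le1$. Since $\|L^*F^*FL\|_r=\|FL\|_{2r}^2$, the hypothesis says that they are contractions $S_{2r_s}\to\ell_{2r_s}(S_{2r_s})$ on $\operatorname{Re}z=s$. Hence the map at $z=\theta$ is a contraction $S_{2r}\to\ell_{2r}(S_{2r})$, which is the first claim.

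Taking $L$ of rank one shows that $r$-domination implies $Y_j\preceq M$, and thus $\infty$-domination. Interpolating between these two gives the second claim.
\end{proof}

\subsection{From trees to finite girth}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:girth}}]
Every $d$-regular graph has a signing with $A_s\preceq2\sqrt{d-1}\,I$ \citep{mss}. So (ii) follows from Lemma~\ref{lem:sign}.

For (i), write $g=2R+2$ and let $\bH$ be generic. For $A,C\succ0$, say that $(A,C)$ \emph{covers} the oriented edge $(i,j)$ if
\[
  \begin{bmatrix}A&H_{ij}\\H_{ji}&C\end{bmatrix}\succeq0,
  \qquad\text{equivalently}\qquad A\succeq H_{ij}C^{-1}H_{ji}.
\]
The first form shows that covering pairs are closed under averaging and under increasing either entry. The second shows that they are closed under $\gm_\theta$. By \eqref{eq:rec}, both $(X_{ij}^{k+1},Z_{ji}^k)$ and $(Z_{ij}^k,X_{ji}^{k+1})$ cover $(i,j)$ for $0\le k<R$.

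It suffices to find matrices $Y_{ij}$ such that $(Y_{ij},Y_{ji})$ covers each edge and each family $(Y_{ij})_{j\sim i}$ is $p$-dominated by $H_{ii}$. Indeed, \eqref{eq:holder} then gives
\[
  \sum_{(i,j)}\np{H_{ij}}\le\sum_{(i,j)}\np{Y_{ij}}\le\sum_i\np{H_{ii}},
\]
which is \eqref{eq:dd}. Put $\Sigma_i:=H_{ii}-\sum_{j\sim i}X_{ij}^1$, so that $0\prec\Sigma_i\preceq H_{ii}$.

\emph{(a) The Hilbert--Schmidt cover.}
Let $Y_{ij}^1:=X_{ij}^1\gm H_{ii}$. The pair $(Y_{ij}^1,Y_{ji}^1)$ is the geometric mean of the two covering pairs at level $k=0$, so it covers $(i,j)$. We claim that $(Y_{ij}^1)_j$ is $2$-dominated by $H_{ii}-\frac12\Sigma_i$. By congruence, assume $H_{ii}=I$. Then $\sum_j(Y_{ij}^1)^2=I-\Sigma_i$, and for $A=LL^*$,
\[
  \sum_j\tr(AY_{ij}^1)^2\le\tr A^2(I-\Sigma_i)\le\tr\bigl(A(I-\tfrac12\Sigma_i)\bigr)^2 .
\]
This proves the claim. With Lemma~\ref{lem:interp}, it settles the case $R=1$.

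\emph{(b) The tree cover.}
For $R\ge2$, define
\[
  \bar X_{ij}:=\frac1{R-1}\sum_{k=2}^RX_{ij}^k,\qquad
  \bar Z_{ij}:=\frac1{R-1}\sum_{k=1}^{R-1}Z_{ij}^k,\qquad
  S_i:=H_{ii}+\frac{\Sigma_i}{R-1}-\sum_{j\sim i}\bar X_{ij}.
\]
By Lemma~\ref{lem:rec}, $S_i\succ0$ and $\sum_{l\ne j}(X_{il}^R-X_{il}^1)\preceq\Sigma_i$. Hence
\[
  \bar Z_{ij}=H_{ii}-\sum_{l\ne j}\bar X_{il}+\frac1{R-1}\sum_{l\ne j}(X_{il}^R-X_{il}^1)\preceq\bar X_{ij}+S_i .
\]
Averaging over the levels, we see that $(\bar X_{ij},\bar X_{ji}+S_j)$ and $(\bar X_{ij}+S_i,\bar X_{ji})$ cover $(i,j)$. Their geometric mean is $(Y_{ij}^0,Y_{ji}^0)$, where $Y_{ij}^0:=\bar X_{ij}\gm(\bar X_{ij}+S_i)$. Apply Theorem~\ref{thm:tree} to $L^*S_iL$ and $L^*\bar X_{ij}L$ for invertible $L$, and use continuity in $L$. It follows that $(Y_{ij}^0)_j$ is $p_d$-dominated by $H_{ii}+\Sigma_i/(R-1)$.

\emph{(c) Combination.}
Take $\theta:=2/(R+1)=4/g$ and $Y_{ij}:=Y_{ij}^0\gm_\theta Y_{ij}^1$. These matrices again give covering pairs. The two error terms cancel:
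\[
  \Bigl(H_{ii}+\frac{\Sigma_i}{R-1}\Bigr)\gm_\theta\Bigl(H_{ii}-\frac{\Sigma_i}2\Bigr)
  \preceq H_{ii}+\Bigl(\frac{1-\theta}{R-1}-\frac\theta2\Bigr)\Sigma_i=H_{ii}.
\]
By Lemma~\ref{lem:interp}, $(Y_{ij})_j$ is $p$-dominated by $H_{ii}$ whenever $1/p\le(1-\theta)/p_d+\theta/2$. This is the range in (i).
\end{proof}

\begin{rmk}[What remains open]
For $d$-regular bipartite graphs, Theorem~\ref{thm:girth} locates the threshold within $O(1/g)$, and we do not claim that this error term is optimal. In the cases settled here, real scalar blocks already give the lower endpoint of $\Pc(G)$. We do not know whether this holds for every graph, or whether $\Pc(G)$ is always an interval.
\end{rmk}

\appendix
\section{Proof of the affine majorant lemma}\label{app}

For $d\ge6$, a tangent line in the variable $t_j$ suffices. For $d\le5$, that line is slightly too low near $t_j=1$, and we correct it using the other coordinates.

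\begin{proof}[\textbf{Proof of Lemma~\ref{lem:affine}}]
Put $w:=1-2/d$ and $\nu_0:=d^{-1/q}=\sqrt{1-w^2}$, and note that $q>2$. Let $\kappa:=\frac14$ for $d=3$, $\kappa:=\frac1{10}$ for $d=4,5$, and $\kappa:=0$ for $d\ge6$. Define
\[
  \beta:=\frac{2(d-1)}{q(d-2)},\qquad\delta(u):=1+\frac{u-1}q-u^{1/q},
\]
\[
  \phi(t):=\frac1d+\beta\Bigl(t-\frac1d\Bigr)-\mu(t^{1/q})-\kappa\,\delta(dt),\qquad
  \psi(t):=\kappa\,\delta\Bigl(\frac{d(1-t)}{d-1}\Bigr).
\]
The function $\delta$ is convex and nonnegative, with $\delta(1)=0$. So $\psi$ is nonnegative and nondecreasing on $[1/d,1]$. Also $\kappa d\le\frac3{16}\beta q$. We will show that
\begin{equation}\label{eq:scalar}
  \phi\ge0\ \text{ on }[0,1/d],\qquad\phi+\psi\ge0\ \text{ on }[1/d,1].
\end{equation}

\emph{(i) The majorants.}
On $\Omega$, let $e_j:=1+(dt_j-1)/q-d^{1/q}\nu_j\ge\delta(dt_j)$, and set
\[
  \alpha_j:=\frac1d+\beta\Bigl(t_j-\frac1d\Bigr)-\kappa e_j+\frac\kappa{d-1}\sum_{l\ne j}e_l .
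\]
These functions are affine and sum to $1$. Put $\tau:=\nu_j^q\le t_j$. The first three terms add up to
\[
  \mu(\nu_j)+\phi(\tau)+(\beta-\kappa d/q)(t_j-\tau)\ge\mu(\nu_j)+\phi(\tau).
\]
By Jensen's inequality, the last term is at least $\psi(t_j)\ge0$, and $\psi(t_j)\ge\psi(\tau)$ if $\tau\ge1/d$. Thus \eqref{eq:scalar} gives $\alpha_j\ge\mu(\nu_j)$.

\emph{(ii) The shape of $\phi$.}
The function $f(\nu):=\phi(\nu^q)$ satisfies $f(\nu_0)=f'(\nu_0)=0$ and
\[
  f''(\nu)=(\beta q-\kappa d)(q-1)\nu^{q-2}-\tfrac12(1-\nu^2)^{-3/2}.
\]
In particular, $f''(\nu_0)>0$ is equivalent to
\begin{equation}\label{eq:convex}
  \Bigl(1-\frac{\kappa d}{\beta q}\Bigr)(q-1)w^2>1 .
\end{equation}
We have $-w^{-2}\log(1-w^2)\le1-\log(1-w^2)\le1+\log(d-1)$, so
\[
  (q-1)w^2=\frac{w^2\log(4(d-1))}{-\log(1-w^2)}>1 .
\]
This proves \eqref{eq:convex} for $d\ge6$. For $d=3,4,5$, direct evaluation gives $(q-1)w^2>1.9$, which also suffices.

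Since $\nu^{q-2}(1-\nu^2)^{3/2}$ is log-concave, $f$ is convex on an interval around $\nu_0$ and concave on either side of that interval. It is nonnegative on the convex part. Therefore, for every $s\in[0,1]$,
\begin{equation}\label{eq:shape}
  \phi(t)\ge\min\{0,\phi(s)\}\qquad\text{for all $t$ between $1/d$ and $s$.}
\end{equation}

\emph{(iii) Degrees $d\ge6$.}
By \eqref{eq:shape}, it suffices to check $\phi(0)\ge0$ and $\phi(1)\ge0$. The first holds because $q-1>1/w$, so that $\beta=(1+1/w)/q<1$. The second is equivalent to
\[
  q=\frac{\log d}{\log\bigl(d/(2\sqrt{d-1})\bigr)}\le\frac{4(d-1)^2}{(d-2)^2}.
\]
For $d\ge16$, we have $d/(2\sqrt{d-1})>d^{1/4}$, so $q<4$. For $10\le d\le15$, we have $q<4.51$, while the right side exceeds $4.63$. For $d=6,7,8,9$, we have $q<6.10,\,5.46,\,5.04,\,4.74$, while the right side is at least $6.25,\,5.76,\,5.44,\,5.22$.

\emph{(iv) Degrees $d=3,4,5$.}
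Here $1/q=0.053605\ldots$, $0.103759\ldots$ and $0.138646\ldots$, respectively. Direct evaluation gives the following lower bounds, in units of $10^{-4}$.
\begin{center}\small
\begin{tabular}{@{}c l rr rr rr rr@{}}
\toprule
$d$ & $s_1,\ s_2,\ s_3$ & $\phi(0)$ & $\phi(s_1)$ & $\psi(s_1)$ & $\phi(s_2)$ & $\psi(s_2)$ & $\phi(s_3)$ & $\psi(s_3)$ & $\phi(1)$\\
\midrule
$3$ & $0.87,\ 0.96,\ 0.99$ & $252$ & $8$ & $101$ & $-99$ & $223$ & $-209$ & $371$ & $-354$\\
$4$ & $0.90,\ 0.98,\ 0.997$ & $825$ & $130$ & $98$ & $-56$ & $212$ & $-206$ & $332$ & $-323$\\
$5$ & $0.90,\ 0.98,\ 0.997$ & $399$ & $182$ & $129$ & $-37$ & $265$ & $-213$ & $400$ & $-347$\\
\bottomrule
\end{tabular}
\end{center}
By \eqref{eq:shape}, $\phi\ge0$ on $[0,s_1]$. Put $s_4:=1$. On $[s_k,s_{k+1}]$, for $k=1,2,3$, \eqref{eq:shape} and the monotonicity of $\psi$ give
\[
  \phi+\psi\ge\min\{0,\phi(s_{k+1})\}+\psi(s_k)>0 .
\]
This proves \eqref{eq:scalar}.
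\end{proof}

\end{document}
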